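# Average-Reward Distributionally Robust Markov Games Need Not Have Approximate Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether distributionally robust Markov games (DR-MGs) with the average-reward criterion have equilibria when nothing is assumed about their chain structure. With a known transition kernel, history-dependent $\epsilon$-Nash equilibria exist for every $\epsilon>0$. We show that arbitrarily little model uncertainty can destroy this guarantee. For every interval $[p_0,p_1]\subset(0,1)$ of positive length, we construct a two-player $(s,a)$-rectangular DR-MG with five non-absorbing states whose only uncertain data are two probabilities in this interval. For some $\epsilon>0$ it has no $\epsilon$-Nash equilibrium, even in randomized policies with unlimited memory. We then prove that it is undecidable whether a two-player DR-MG has approximate equilibria. Finally, we show that the same games do have approximate equilibria if the adversary may change the kernel over time. Thus fixed and time-varying uncertainty differ in whether an equilibrium exists at all, even under rectangularity.

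## 1 Introduction

In a distributionally robust Markov game (DR-MG), the players know only that the transition kernel belongs to an uncertainty set. Each player evaluates a joint policy under the kernel that is worst for that player. Robust Nash equilibria (NE) exist under the finite-horizon criterion (Blanchet et al., 2023) and the discounted criterion (Kardeş et al., 2011), with no assumption on how the states communicate.

Roch and Wang (2026) introduced the average-reward version. They obtained stationary robust NE for irreducible games, and for weakly communicating games with a unique optimal bias. They also gave a multichain example, with a non-rectangular uncertainty set, that has no stationary NE. They concluded that structural assumptions are needed.

A lack of stationary equilibria does not settle the matter, because it already occurs without uncertainty (Blackwell and Ferguson, 1968). The classical remedy is to let policies depend on the history and to allow an arbitrarily small error. With a known kernel this remedy always works. Mertens and Neyman (1981) proved it for zero-sum games, Vieille (2000) for two players, and Yin (2026) recently for any number of players. The basic question about the robust model is therefore the following.

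*Does every finite average-reward DR-MG have a history-dependent $\epsilon$-NE for every $\epsilon>0$?*

There are good reasons to expect so. Every single kernel in the uncertainty set gives a game with approximate equilibria. Worst-case payoffs are concave in a player's own mixed strategy, which is enough for existence in one-shot games (Aghassi and Bertsimas, 2006). With one player, $(s,a)$-rectangular uncertainty even preserves stationary optimal policies without any chain assumption (Grand-Clément et al., 2023).

We show that the answer is no. Our contributions are as follows.

**Non-Existence of Approximate Equilibria:** We construct a two-player DR-MG with a compact, convex, $(s,a)$-rectangular uncertainty set and no $\epsilon$-NE for small $\epsilon$. The uncertainty can be arbitrarily small and does not change the support of any transition. The failure persists under small perturbations of the game. Hence Vieille's theorem does not extend to DR-MGs.

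**Undecidability:** We prove that no algorithm decides whether a two-player DR-MG with interval uncertainty has approximate equilibria. Structural assumptions are therefore necessary, and no checkable assumption describes exactly the solvable games.

**Connection to Time-Varying Adversaries:** For a class that contains all our examples, we prove that approximate equilibria exist if the adversary may choose a new kernel after every history. The failure comes from the requirement that one unknown kernel govern the whole play.

## 2 Preliminaries and Problem Formulation

**Markov Games.** A Markov game has finitely many players, a finite state space $\mathcal S$, an initial state, finite action sets $\mathcal A_i(s)$, rewards $r_i(s,a)$ and a transition kernel $P$. States and joint actions are observed. A *policy* $\pi_i$ maps each finite history to a distribution over the available actions, and the players randomize independently. The average reward of player $i$ under a joint policy $\pi$ is

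$$g^\pi_{P,i}=\liminf_{T\to\infty}\mathbb E_{\pi,P}\Big[\frac1T\sum_{t=0}^{T-1}r_i(s_t,a_t)\Big].$$

We write $\langle w_1,w_2\rangle$ for an absorbing state with reward vector $(w_1,w_2)$. Rewards may be negative, since an affine change puts them in $[0,1]$. State-dependent action sets are only a convenience (Remark 3.3).

**Distributionally Robust Markov Games.** A DR-MG replaces $P$ by an $(s,a)$-rectangular set $\mathcal P=\prod_{s,a}\mathcal P^a_s$, where each $\mathcal P_s^a\subseteq\Delta(\mathcal S)$ is nonempty, compact and convex. The pair $(s,a)$ is *uncertain* if $\mathcal P^a_s$ is not a singleton. As in Roch and Wang (2026), the robust average reward is

$$g^\pi_{\mathcal P,i}=\inf_{P\in\mathcal P}g^\pi_{P,i}.$$

A joint policy $\pi$ is an *$\epsilon$-NE* if

$$g^{(\tau_i,\pi_{-i})}_{\mathcal P,i}\le g^\pi_{\mathcal P,i}+\epsilon\qquad\text{for every player $i$ and every policy }\tau_i .$$

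The game is *solvable* if it has an $\epsilon$-NE for every $\epsilon>0$.

We compare our results with the following theorem. It is used only in Section 5.

**Theorem 2.1** (Vieille, 2000; Yin, 2026). *Consider a finite Markov game with a known kernel, in which player $i$ maximizes $\mathbb E[\liminf_T\frac1T\sum_{t<T}r_i(s_t,a_t)]$. For every $\epsilon>0$ there is a joint policy that is an $\epsilon$-NE from every initial state.*

For two players this form is contained in Flesch and Solan (2022, Theorem 2.20). For any number of players it follows from Yin (2026, Theorem 1). In the games we construct, the reward sequence is almost surely eventually constant, so the order of limit and expectation does not matter.

## 3 A DR-MG without Approximate NE

**Theorem 3.1** (Non-existence). *Let $0<p_0<p_1<1$. There is a two-player DR-MG that is not solvable and has the following form:*

1. *It has five non-absorbing states and at most four actions per player in each state.*
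2. *It has exactly two uncertain pairs. Each has two successors, and the probability of the first ranges over $[p_0,p_1]$.*

*More precisely, there are $c,\delta_0>0$ such that, for $0<\delta<\delta_0$, the game $\Gamma_\delta$ below has no $c\delta^2$-NE.*

### 3.1 Construction

The non-absorbing states form a cycle, and play starts at $\mathsf X$:

$$\mathsf X\to\mathsf A\to\mathsf B\to\mathsf Y\to\mathsf W\to\mathsf X .$$

States $\mathsf A$ and $\mathsf B$ are *selectors*. A selector is specified by affine functions $f_k(x)=\phi_k+\psi_kx$ with $\phi_k>0$ and by bonuses $\chi_k\ge0$, for $k=1,2,3$. Player 2 picks a row and player 1 a column of the following table of successors.

| | open | close |
|---|---|---|
| go | next state of the cycle | $\langle0,\ 0\rangle$ |
| $k\in\{1,2,3\}$ | $\langle\chi_k-1,\ (\psi_k-1)/\phi_k\rangle$ | $\langle\chi_k,\ -1/\phi_k\rangle$ |

Define the constants

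$$x_-=\frac1{2+p_0},\qquad x_+=\frac1{2-p_0},\qquad \eta=x_--\frac1{2+p_1},\qquad \bar p=\frac{p_0+p_1}2,$$

and the vectors

$$\beta=\big(\tfrac12,-\tfrac16\big),\qquad m=\big(0,-\tfrac14\big),\qquad \theta=(1-\bar p)\beta+\bar p\,m .$$

The game $\Gamma_\delta$ has two uncertain parameters $p,q\in[p_0,p_1]$.

- **State $\mathsf X$.** There are no choices. Play moves to $\mathsf A$ with probability $p$, and to $\langle\beta_1,\beta_2\rangle$ otherwise.
- **State $\mathsf A$.** With $t=(x-2)/\eta$, this is the selector with $f_1=12-16t$, $f_2=10-8t$, $f_3=4$ and $\chi=(0,2,2)$.
- **State $\mathsf B$.** This is the selector with $f_1=2$, $f_2=2+x_--x$, $f_3=2-x_++x$ and $\chi=(2,2,2)$.
- **State $\mathsf Y$.** There are no choices. Play moves to $\mathsf W$ with probability $q$, and to $\langle2,-2\rangle$ otherwise.
- **State $\mathsf W$.** Each player waits or quits, with the transitions below.

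| | player 2 waits | player 2 quits |
|---|---|---|
| player 1 waits | $\mathsf W$ | $(1-\delta)\langle3,-3\rangle+\delta\,\mathsf X$ |
| player 1 quits | $(1-\delta)\langle1,-1\rangle+\delta\,\mathsf X$ | $\langle1,-3\rangle$ |

The reward is $(1-\delta)(1,-3)+\delta\theta$ at $\mathsf W$, and zero at the other four states. All rewards lie in $[-3,3]$. At $\mathsf A$, player $i$ can secure $m_i<\beta_i$: player 1 by closing, and player 2 by choosing row 3.

### 3.2 Why No Equilibrium Exists

We describe the mechanism here. The proof is in Appendix B.

**A war of attrition with no intermediate outcome.** At $\mathsf W$ each player wants the other to quit. Delay is free under the average reward, so the two players cannot both quit with substantial probability. If some player prefers quitting to waiting forever, only two outcomes remain: player 1 quits, or player 2 quits. Under discounting, a mixed equilibrium lies between these two outcomes. Here it is missing, which is why fixed-point arguments fail.

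**The worst-case kernel determines who may quit.** A player who earns more than $\beta_i$ at $\mathsf A$ fears $p=p_0$. Under this value, quitting beats waiting forever, even if the player is held to $m_i$ after a return. A player who earns only $m_i$ at $\mathsf A$ fears $p=p_1$. If a return again yields only $m_i$, this player prefers waiting forever. State $\mathsf A$ always gives at least one player more than $\beta_i$, so somebody quits.

**The quitter determines the worst-case kernel.** Player 2 fears $q=p_0$ if player 1 quits, and $q=p_1$ if she quits herself. The kernel is fixed, so she uses the same $q$ in the next round. The selectors detect this value through her indifference condition, and hold the first-round quitter $k$ to $m_k$ in both rounds. Whoever quits would therefore rather wait.

**Remark 3.2.** The example is not a knife-edge case. It remains unsolvable after sufficiently small changes of the rewards and of the sets $\mathcal P^a_s$, as long as the supports are kept. It also has no uniform approximate equilibrium: for small $\epsilon$, no joint policy is an $\epsilon$-NE of all sufficiently long finite-horizon robust games with averaged rewards.

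**Remark 3.3.** Theorems 3.1 and 4.1 remain true when each player must have the same action set in every state, as in Roch and Wang (2026).

Both remarks are proved in Appendix E.

## 4 Undecidability of Equilibrium Existence

After Theorem 3.1, one might look for a condition weaker than weak communication that characterizes the solvable games. No such condition can be checked by an algorithm.

**Theorem 4.1** (Undecidability). *Fix rationals $0<p_0<p_1<1$. From a two-counter machine $M$ one can compute a two-player DR-MG with rational data and eight uncertain pairs, each of the form in Theorem 3.1, such that:*

1. *If $M$ runs forever from zero counters, the game has an exact robust NE.*
2. *If $M$ halts, the game has no $\epsilon$-NE for some $\epsilon>0$.*

*In particular, solvability of two-player average-reward DR-MGs is undecidable.*

Without uncertainty the same problem is trivial, because every game is solvable. The reduction, given in Appendix C, stores the two counters in the players' continuation payoffs. Four copies of $\Gamma_\delta$ then rule out every equilibrium that does not simulate $M$.

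## 5 Connections with Time-Varying Adversaries

A *time-varying adversary* chooses a distribution from $\mathcal P^a_s$ anew after each history and current joint action. In this version of the game, each player maximizes the infimum, over such adversaries, of the payoff in Theorem 2.1. For rectangular discounted robust MDPs, fixed and time-varying adversaries give the same optimal value (Iyengar, 2005; Nilim and El Ghaoui, 2005). For average-reward games the two models differ sharply.

**Assumption 5.1.** There is $\kappa>0$ such that, at every uncertain pair $(s,a)$, every distribution in $\mathcal P^a_s$ gives probability at least $\kappa$ to absorbing states.

**Theorem 5.2.** *Under Assumption 5.1, a DR-MG with any number of players has an $\epsilon$-NE against time-varying adversaries for every $\epsilon>0$.*

The proof is in Appendix D. The games of Theorems 3.1 and 4.1 satisfy the assumption with $\kappa=1-p_1$. So $\Gamma_\delta$ has approximate equilibria under each single kernel, under each discount factor, and against a time-varying adversary. It has none when the kernel is fixed but unknown and the criterion is the average reward.

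## 6 Conclusion

Finite average-reward DR-MGs need not have approximate Nash equilibria, even with two players, rectangular uncertainty of arbitrarily small size, and unrestricted policies. Whether a given game has them is undecidable. Memory and approximation, which restore existence in classical Markov games, cannot replace structural assumptions in the robust model.

**Limitations and Future Works.** We have not computed the constants in Theorem 3.1. The example is general-sum, and its analysis uses independent randomization, so it makes no claim about zero-sum rewards or correlated play. We also leave open whether Theorem 5.2 holds without Assumption 5.1.

## A Related Works

**Non-robust Markov Games.** Besides the results in Theorem 2.1, Cardozo (2026) proves the existence of uniform equilibrium payoffs in multiplayer absorbing games. Sorin (1986) showed that discounted and undiscounted equilibrium payoffs can be far apart. We exploit a gap of this kind in the war of attrition of Maynard Smith (1974).

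**Distributionally Robust Markov Games.** The closest work is Roch and Wang (2026), whose model we use with history-dependent policies allowed. He and Parker (2026) study the verification of concurrent games with uncertain transitions. Neyman (2026) studies robustness to imprecise time preferences. Lemma B.1 below is the standard least-favorable-prior argument.

**Undecidability in Games.** Ummels and Wojtczak (2011) encode counter machines in equilibrium payoffs, and prove undecidability for equilibria with payoff constraints in multiplayer games. Bouyer et al. (2014) use simultaneous moves for three-player games, and attach a game with no exact equilibrium to remove the constraints. Appendix C borrows these ideas. Those results concern exact equilibria. Undecidability for approximate equilibria requires a game that has none, which Theorem 3.1 supplies.

## B Proof of Theorem 3.1

Identify a kernel with $P=(p,q)\in\Theta=[p_0,p_1]^2$. Call a transition out of $\mathsf X$ or $\mathsf Y$ a *toss*. Each toss absorbs with probability at least $1-p_1$, so the expected number of tosses is at most $1/(1-p_1)$. Almost surely, play is absorbed or stays at $\mathsf W$ forever. Coupling the tosses gives, for every $\pi$,

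$$|g^\pi_{P,i}-g^\pi_{P',i}|\le \frac{6\,\|P-P'\|_\infty}{1-p_1}.\tag{1}$$

### B.1 Worst-Case Priors

**Lemma B.1.** *If $\pi$ is an $\epsilon$-NE, then for each $i$ there is a probability measure $\mu_i$ on $\Theta$ such that*

$$\int g^{(\tau_i,\pi_{-i})}_{P,i}\,d\mu_i(P)\le g^\pi_{\mathcal P,i}+\epsilon\qquad\text{for all }\tau_i.$$

*Proof.* By (1), the functions $P\mapsto g_{P,i}^{(\tau_i,\pi_{-i})}$ belong to $C(\Theta)$. They form a convex set: by Kuhn's theorem, a private lottery between two policies is equivalent to one policy, which does not depend on $P$. This set is disjoint from the open convex set

$$U=\{f\in C(\Theta):\min f>g^\pi_{\mathcal P,i}+\epsilon\}.$$

By the Hahn–Banach and Riesz theorems, a nonzero signed measure separates the two sets, with the larger values on $U$. It is nonnegative, because $U$ is closed under adding nonnegative functions. Normalizing it gives $\mu_i$. ∎

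For a history $h$, let $\mu_i^h$ be the posterior of $\mu_i$. Its density is proportional to the product of the transition probabilities along $h$, so it does not depend on the policies. Under this posterior, let $u_i(h)$ be player $i$'s expected payoff from following $\pi$ after $h$. Let $b_i(h)$ be the supremum of that payoff over player $i$'s own continuation policies. The *regret* is $R_i(h)=b_i(h)-u_i(h)\ge0$.

At the initial history $h_0$, Lemma B.1 gives

$$g^\pi_{\mathcal P,i}\le u_i(h_0)\le b_i(h_0)\le g^\pi_{\mathcal P,i}+\epsilon.\tag{2}$$

Let $H$ be a set of extensions of $h$, none of which extends another. Player $i$ can follow $\pi_i$ until play reaches $H$ and then optimize. Hence

$$R_i(h)\ge\sum_{h'\in H}\Pr\nolimits_i(h'\mid h)\,R_i(h'),\tag{3}$$

where $\Pr_i$ is computed from $\pi$ and $\mu_i^h$.

At a state with deterministic transitions we have $u_i(h)=\sum_a\pi(a|h)u_i(ha)$ and $b_i(h)=\max_{a_i}\sum_{a_{-i}}\pi_{-i}(a_{-i}|h)b_i(ha)$. Therefore

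$$R_i(h)=\Big[b_i(h)-\sum_a\pi(a|h)\,b_i(ha)\Big]+\sum_a\pi(a|h)\,R_i(ha).\tag{4}$$

Both terms are nonnegative. The bracket is player $i$'s best gain from deviating in the one-shot game with payoffs $b(ha)$.

### B.2 Selectors

**Lemma B.2.** *Regard a selector as a one-shot game in which (go, open) pays $v=(v_1,v_2)$, with $v_1\ge1$. Put $F=\max_kf_k$.*

*(a) In every NE, (go, open) has positive probability.*

*(b) Suppose $v_2=-1/x$ with $0<x<F(x)$. Then every NE has payoff*

$$\Big(\frac{v_1}{1+v_1}\,\bar\chi,\ -\frac1{F(x)}\Big),$$

*where $\bar\chi$ is a convex combination of the bonuses $\chi_k$ with $f_k(x)=F(x)$.*

*Proof.* Let $y$ be the probability of open and $z$ the probability of go. For player 1, the advantage of open over close is $zv_1-(1-z)$. So $z=0$ forces $y=0$, and $z=1$ forces $y=1$.

(a) If $y=0$, go is strictly best for player 2, so $z=1$ and $y=1$. This contradiction shows that $y>0$, and hence $z>0$.

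(b) For player 2, the advantage of go over row $k$ is

$$-\frac yx-\frac{y\psi_k-1}{\phi_k}=\frac{x-yf_k(x)}{x\phi_k}.$$

If $y<x/F(x)$, then $z=1$ and $y=1$. If $y>x/F(x)$, then $z=0$ and $y=0$. Both are impossible, so $y=x/F(x)\in(0,1)$.

Player 1 is thus indifferent, which gives $z=1/(1+v_1)$. Player 2 uses only go and rows with $f_k(x)=F(x)$. Evaluating close for player 1 and go for player 2 gives the payoffs. ∎

### B.3 One Round of Play

Suppose the theorem is false. Then there are $\delta_n\to0$ and $\epsilon_n$-NE $\pi^n$ of $\Gamma_{\delta_n}$ with $\epsilon_n=o(\delta_n^2)$. Let $\mu^n_i$ be the priors from Lemma B.1.

A *node* is a sequence $h=(h^n)$ of histories, one in each game, that end in the same non-absorbing state and contain at most four tosses. It has *order $j$* if $R_i(h^n)=o(\delta_n^j)$ for both players. By (2), the initial node has order 2.

We pass to subsequences finitely many times, so that $\mu_i^n$ converges weakly to some $\mu_i$ and every bounded quantity under discussion converges. Write $\bar u_i(h)$ and $\bar b_i(h)$ for the limiting values at a node. Write $\hat p_i(h)$ and $\hat q_i(h)$ for the limiting posterior means of $p$ and $q$. The posterior densities at a node are at most $(p_1/p_0)^4$. Hence

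$$\mu_i(p=p^*)=1\ \Longrightarrow\ \hat p_i(h)=p^*\text{ at every node }h,\tag{5}$$

and likewise for $q$.

**Lemma B.3.** *Let $X$ be a node at $\mathsf X$ of order $j\in\{1,2\}$ with at most two tosses. Let $A,B,Y,W$ be its next four extensions along the cycle. They have order $j$ and are reached from $X$ with probability bounded away from zero. Moreover,*

$$\bar u_i(X)=\beta_i+\hat p_i(X)\big(\bar u_i(A)-\beta_i\big),\qquad \bar u_2(Y)+2=\hat q_2(Y)\big(\bar u_2(W)+2\big),\tag{6}$$

*and the following hold.*

*(a) $\bar u_i(A)>\beta_i$ for at least one player $i$.*

*(b) If $|\bar u_2(Y)+2|=p_0$, then $\bar u_1(A)=m_1$.*

*(c) If $|\bar u_2(Y)+2|=p_1$, then $\bar u_2(A)=m_2$.*

*Proof.* From $\mathsf Y$, play returns to $\mathsf X$ with probability at most $\delta_n$. The remaining outcomes give $\bar b(Y)\in[1,3]\times[-3,-1]$. Player 1 can open at $\mathsf B$, so $\bar b_1(B)\ge1$.

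By (3), $A$ has order $j$. By (4), the limiting mixed actions at $A$ form an NE of the selector with continuation $\bar b(B)$, and its payoff is $\bar u(A)$. By Lemma B.2(a), (go, open) has positive limiting probability, so $B$ has order $j$ by (3). The same argument at $B$ shows that $Y$ has order $j$, and then so does $W$. In particular, $\bar b=\bar u$ at all these nodes. Equations (6) follow from Bayes' rule.

Put $x=-1/\bar u_2(Y)\in[\frac13,1]$. At $\mathsf B$,

$$x':=F(x)=2+\operatorname{dist}(x,[x_-,x_+])\in[2,3].$$

Lemma B.2(b) gives $\bar u_1(B)\ge1$ and $\bar u_2(B)=-1/x'$. At $\mathsf A$ we have $F(x')\ge4>x'$, so the lemma applies again, with $t=\operatorname{dist}(x,[x_-,x_+])/\eta$.

(a) If $t\le\frac14$, then $F(x')\ge8$, so $\bar u_2(A)\ge-\frac18>\beta_2$. If $t>\frac14$, then $f_1(x')<f_2(x')$. So $\bar\chi=2$ and $\bar u_1(A)\ge1>\beta_1$.

(b) Here $x\in\{x_-,x_+\}$, so $t=0$. Row 1 is the only maximizer and its bonus is zero. Thus $\bar u_1(A)=0$.

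(c) Here $x=1/(2\pm p_1)$. Since $\frac1{2-p_1}-x_+\ge x_--\frac1{2+p_1}=\eta$, we have $t\ge1$. So $F(x')=4$ and $\bar u_2(A)=-\frac14$. ∎

From now on, $X,A,B,Y,W$ denote the nodes of the first round.

**Lemma B.4.** *The limiting priors satisfy the following.*

*(a) If $\bar u_i(A)>\beta_i$, then $\mu_i(p=p_0)=1$. If $\bar u_i(A)<\beta_i$, then $\mu_i(p=p_1)=1$.*

*(b) If $\bar u_2(W)>-2$, then $\mu_2(q=p_0)=1$. If $\bar u_2(W)<-2$, then $\mu_2(q=p_1)=1$.*

*Proof.* The continuation payoff at $W$ depends on $P$ only after a return to $\mathsf X$. It therefore converges to $\bar u_i(W)$ uniformly in $P$. The mixed actions at $A$ and $B$ do not depend on $P$. Hence $g^{\pi^n}_{P,i}$ converges uniformly on $\Theta$ to

$$G_i(p,q)=\beta_i+pH_i(q),$$

where $H_i$ is affine. The slope of $H_2$ is $\rho\,(\bar u_2(W)+2)$, where $\rho>0$ is the limiting probability of passing both selectors.

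By (2), $\int G_i\,d\mu_i=\min G_i=\bar u_i(X)$. So $\mu_i$ is concentrated on the minimizers of $G_i$. By (6), at each minimizer $H_i(q)$ has the sign of $\bar u_i(A)-\beta_i$. This sign determines $p$ as in (a). The slope of $H_2$ determines $q$ as in (b). ∎

Lemmas B.3(a) and B.4(a) show that there is a player $i^*$ with

$$\mu_{i^*}(p=p_0)=1.\tag{7}$$

### B.4 The War of Attrition

**Lemma B.5.** *Let $h$ be a node at $\mathsf W$ of order $j\in\{1,2\}$.*

*(a) There is a player $k$ who quits alone during this visit with probability tending to one. Thus $\bar u_2(h)=-1$ if $k=1$, and $\bar u_2(h)=-3$ if $k=2$.*

*(b) If $j=2$, there is a node $X'$ at $\mathsf X$ of order 1, with the same number of tosses as $h$, such that $\bar u_k(X')\ge\theta_k$.*

*Proof.* We drop the index $n$. While both players wait, there is only one history at each time. The policies therefore define independent quitting times $T_1,T_2\in\{1,2,\dots,\infty\}$, whose laws do not depend on $P$. Put $\alpha_i=\Pr(T_i<\infty)$. Let $h^i_t$ be the history in which $i$ quits alone at time $t$ and play returns to $\mathsf X$. The posteriors at $h_t^i$ are those at $h$.

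*(a)* Suppose player $i$ never quits during this visit, and follows $\pi_i$ afterwards. The effect depends on the event:

- If $T_{-i}<T_i$ or $T_1=T_2=\infty$, nothing changes.
- If $T_i\le T_{-i}<\infty$, the gain is $2+O(\delta)$, which is at least 1 for small $\delta$.
- If $T_i=t<\infty$ and $T_{-i}=\infty$, the gain is $\delta(\theta_i-u_i(h_t^i))$.

Hence

$$R_i(h)\ge\Pr(T_i\le T_{-i}<\infty)+\delta(1-\alpha_{-i})\sum_{t<\infty}\Pr(T_i=t)\big(\theta_i-u_i(h^i_t)\big).\tag{8}$$

Adding these inequalities for $i=1,2$ gives $\alpha_1\alpha_2\to0$.

Next let $i=i^*$, and consider another deviation. Player $i$ follows $\pi_i$, except that if nobody has quit before time $t$, player $i$ quits at $t$ and secures $m_i$ if play later reaches $\mathsf A$. As $t\to\infty$, the probability of $t\le\min(T_1,T_2)<\infty$ vanishes. Let $\tilde p$ be player $i$'s posterior mean of $p$ at $h$. On the event $T_1=T_2=\infty$, the gain is at least

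$$\delta\big((1-\tilde p)\beta_i+\tilde p\,m_i-\theta_i\big)=\delta(\bar p-\tilde p)(\beta_i-m_i).$$

Therefore

$$R_i(h)\ge\delta(1-\alpha_1)(1-\alpha_2)(\bar p-\tilde p)(\beta_i-m_i).$$

By (5) and (7), $\tilde p\to p_0<\bar p$. Since $R_i(h)=o(\delta)$, we get $(1-\alpha_1)(1-\alpha_2)\to0$. Together with $\alpha_1\alpha_2\to0$, this gives $\alpha_k\to1$ and $\alpha_{-k}\to0$ for some $k$.

*(b)* Let $\nu$ be the law of $T_k$ given $T_k<\infty$. Dividing (8) by $\delta$ gives

$$\mathbb E_{t\sim\nu}\big[\theta_k-u_k(h^k_t)\big]\le o(1).$$

The history $h_t^k$ is reached with probability at least $\delta\alpha_k(1-\alpha_{-k})\nu(t)$. Since $h$ has order 2, (3) gives

$$\mathbb E_{t\sim\nu}\big[R_1(h^k_t)+R_2(h_t^k)\big]\le\delta\xi$$

for some positive $\xi=\xi_n\to0$.

By Markov's inequality, the times with $R_1(h^k_t)+R_2(h^k_t)\le\delta\sqrt\xi$ have $\nu$-probability at least $1-\sqrt\xi$. Payoffs are bounded, so one of these times satisfies $\theta_k-u_k(h^k_t)\le o(1)$. Choosing such a time for each $n$ defines $X'$. ∎

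### B.5 Completing the Proof

The first-round node $W$ has order 2. Let $k$ and $X'$ be given by Lemma B.5, so that

$$\bar u_k(X')\ge\theta_k.\tag{9}$$

The node $X'$ has two tosses and order 1. Lemma B.3 gives second-round nodes $A',B',Y',W'$ of order 1. By Lemma B.5(a),

$$|\bar u_2(W)+2|=|\bar u_2(W')+2|=1.$$

There are two cases.

- If $k=1$, then $\bar u_2(W)=-1$, so $\mu_2(q=p_0)=1$ by Lemma B.4(b). By (5) and (6), $|\bar u_2(Y)+2|=|\bar u_2(Y')+2|=p_0$.
- If $k=2$, then $\bar u_2(W)=-3$, so $\mu_2(q=p_1)=1$. Both absolute values then equal $p_1$.

In either case, Lemma B.3(b) or (c) gives $\bar u_k(A)=\bar u_k(A')=m_k$. Since $m_k<\beta_k$, Lemma B.4(a) gives $\mu_k(p=p_1)=1$. Applying (5) and (6) in the second round,

$$\bar u_k(X')=\beta_k-p_1(\beta_k-m_k)<\beta_k-\bar p\,(\beta_k-m_k)=\theta_k .$$

This contradicts (9), and proves Theorem 3.1. ∎

## C Proof of Theorem 4.1

A two-counter machine has finitely many instructions, each of one of three kinds:

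- Increment a counter and jump.
- Test a counter, jump to one instruction if it is zero, and otherwise decrement it and jump to another.
- Halt.

Halting from zero counters is undecidable (Minsky, 1967).

Fix a rational $\delta$ for which $\Gamma=\Gamma_\delta$ is not solvable. This choice does not depend on the machine. Our game contains four copies of $\Gamma$. Each has its own uncertain parameters and can be entered at only one history. Outside the copies, transitions are deterministic and non-absorbing states pay zero.

In this appendix, $u_i$ and $b_i$ denote the robust payoff and the robust best-response value of a joint policy started at a given state. The minimum over $\mathcal P$ splits over the copies. So the recursions behind (4), and (4) itself, hold at all states outside the copies.

Call a vector $w$ *attainable* at a state if some sequence of joint policies started there has $u\to w$ and $b\to w$. By compactness, a game is solvable exactly when some vector is attainable at its initial state. Taking limits in (4) gives the following lemma.

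**Lemma C.1.** *If $w$ is attainable at a state outside the copies, then $w$ is an NE payoff of a one-shot game whose payoff $v(a)$ is a limit of best-response vectors at the successor of $a$. If $a$ has positive probability in this NE, then $v(a)$ is attainable at that successor.*

### C.1 Guards and Relays

In $\Gamma$, player 1 secures the robust payoff $(1-p_1)/2$ by closing at $\mathsf A$. Player 2 holds him to this amount by choosing row 1 there.

A *guard for player $j$ at level $z$* is a state where $j$ alone chooses between passing to the next state and entering a new copy of $\Gamma$. In the copy, $j$ has the role of player 1, and $j$'s rewards are shifted so that the amount above equals $z$.

**Lemma C.2.** *If $w$ is attainable at a guard, then $w_j\ge z$ and $w$ is attainable at the next state. Conversely, an exact NE at the next state with payoff $w$ and $w_j\ge z$ extends to an exact NE at the guard with the same payoff.*

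*Proof.* Nothing is attainable at the entrance of the copy. By Lemma C.1, player $j$ therefore passes with probability one, while entering is worth at least $z$. For the converse, let $j$ pass, and let the opponent hold $j$ to $z$ inside the copy. ∎

A *relay* is a state where each player goes or stops. If both go, play moves to the next state. Otherwise play is absorbed, and player $i$ receives:

- $c_i$ if $i$ stops alone;
- $d_i$ if both stop;
- $d_i-e_i$ if the opponent stops alone.

Here $c_i\ne d_i$ and $e_i\neq0$. Put

$$\Phi_i(w)=c_i+e_i\,\frac{w-c_i}{d_i-w}.$$

A vector $w$ is *interior* if each $w_i$ lies strictly between $c_i$ and $d_i$. Player $i$ has *type $+$* if $d_i-c_i$ and $e_i$ are both positive, and *type $-$* if both are negative.

**Lemma C.3.** *Regard a relay as a one-shot game with continuation payoff $v$.*

*(a) It has a completely mixed NE with payoff $w$ if and only if $w$ is interior and $v_i=\Phi_i(w_i)$ for both $i$.*

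*(b) Suppose $i$ has type $+$ and $j$ has type $-$. Every NE with payoff $w$ satisfying $w_i\ne c_i$ and $w_j<c_j$ is completely mixed.*

*Proof.* (a) Let the opponent of $i$ go with probability $y\in(0,1)$. Both actions of $i$ pay $w_i$ exactly when

$$w_i=yc_i+(1-y)d_i=yv_i+(1-y)(d_i-e_i).$$

These equations say that $y=(d_i-w_i)/(d_i-c_i)$ and $v_i=\Phi_i(w_i)$.

(b) If $i$ surely goes, then $j$ can earn $c_j>w_j$. So $i$ stops with positive probability. If $j$ surely goes, it follows that $w_i=c_i$, which is excluded. If $i$ surely stops, then $j$ surely goes because $e_j<0$, which we have just excluded. If $j$ surely stops, then $i$ surely stops because $e_i>0$, which is also excluded. ∎

### C.2 Simulating the Machine

The *code* of counter values $(n_1,n_2)$ is the payoff vector $(2^{-n_1},2^{-n_2})$. An operation on counter $j$ is carried out by a *module* of two consecutive relays. Each player is assigned a triple $(c,d,\lambda)$ from the following table.

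| Player and operation | $c$ | $d$ | $\lambda$ |
|---|---|---|---|
| player $j$, increment | $-1$ | $2$ | $1/2$ |
| player $j$, zero check | $3/4$ | $2$ | $1$ |
| player $j$, decrement | $-1$ | $3/4$ | $2$ |
| the other player | $2$ | $-1$ | $1$ |

Let $s=\operatorname{sign}(d-c)$. That player's parameters are $(c,d,e)$ in the first relay and $(c',d',e')$ in the second, where

$$e'=-\frac s{100},\qquad c'=\lambda d+e',\qquad e=-\frac{e'(c'-c)}{\lambda(d-c)+e'},\qquad d'=c-e .$$

In each row of the table, $s(c'-c)>1$ and $0<se\le\frac1{50}$. So the player has type $s$ in the first relay and type $-s$ in the second. In each relay the two players have opposite types.

Let $w=2^{-n}$ lie between $c$ and $d$, and let $\Phi,\Phi'$ be the maps of the two relays. Then $|w-c|\le2$ and $|d-w|\ge\frac14$, so $|\Phi(w)-c|<1$. Hence $c'-\Phi(w)$ has sign $s$. So does

$$\Phi(w)-d'=e\,\frac{d-c}{d-w}.$$

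Thus $\Phi(w)$ lies strictly between $c'$ and $d'$. The definition of $e$ gives $e'(c'-d')=-\lambda e(d-c)$, and therefore

$$\Phi'(\Phi(w))=c'-e'+\frac{e'(c'-d')}{\Phi(w)-d'}=\lambda d-\lambda(d-w)=\lambda w.\tag{10}$$

We now assemble the machine. An increment instruction is an increment module. The halt instruction is $\langle-1,-1\rangle$. A test instruction is a state where each player announces "zero" or "positive". Agreement leads to the zero-check module or the decrement module, respectively. Disagreement leads to $\langle-L,-L\rangle$, where $L$ exceeds the absolute value of every other reward in this part of the game. Each module exits to the appropriate next instruction.

**Lemma C.4.** *If $(1,1)$ is attainable at the first instruction, then $M$ runs forever. If $M$ runs forever, there is an exact NE from the first instruction with payoff $(1,1)$.*

*Proof.* Suppose a code $w$ is attainable at the entrance of a module for counter $j$. Then $w_j\notin\{-1,\frac34\}$ and $w_{-j}<2$. By Lemmas C.1 and C.3, $w$ is interior and its image is attainable at the second relay. The image is interior there, so the same lemmas apply again. By (10), $(\lambda w_j,w_{-j})$ is attainable at the exit. Interiority forces $n_j=0$ in a zero check and $n_j\ge1$ in a decrement. So the operation is legal, and the resulting code is correct.

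Suppose a code $w$ is attainable at a test. If player $i$ used both announcements, each would pay $w_i>0$. But the two expected payoffs sum to at most $\max_a v_i(a)-L<0$. So both players use pure announcements, and these agree because $w>0$. Thus $w$ is attainable at the chosen module, which must be the legal one.

By induction, the code of every configuration in the run is attainable at its instruction. No code is attainable at the halt state, so $M$ runs forever.

Conversely, suppose $M$ runs forever. Promise the current code at each instruction and module entrance, and its image at each second relay. Let the players announce truthfully and mix as in Lemma C.3(a). Under a unilateral deviation, play follows the run until it is absorbed.

Set the promise equal to the reward after absorption. A player's promise is then a bounded martingale under this policy, and a bounded supermartingale under that player's deviations. At the first relay of each module, the opponent of $i$ stops with probability $(w_i-c_i)/(d_i-c_i)\ge\frac15$. Absorption is therefore almost sure under every unilateral deviation. By bounded convergence, the policy pays $(1,1)$ and no deviation pays more. ∎

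### C.3 Forcing the Initial Code

Before the first instruction we place, in order:

1. guards for players 1 and 2 at levels $z_1$ and $z_2$;
2. one relay;
3. guards for players 1 and 2, both at level 1.

Let $\Lambda>1$ exceed the absolute value of every reward reachable after this relay. Give the relay the parameters

$$(c_1,d_1,e_1)=(-\Lambda,-\Lambda-1,1),\qquad(c_2,d_2,e_2)=(\Lambda,\Lambda+1,-1).$$

For every continuation in $(-\Lambda,\Lambda)^2$, player 1 strictly prefers to match the opponent's action and player 2 strictly prefers not to. So every NE of the relay is completely mixed.

Since $e_i(d_i-c_i)<0$, both maps $\Phi_i$ are strictly decreasing between $c_i$ and $d_i$. Their ranges are $(-\Lambda,\infty)$ and $(-\infty,\Lambda)$. Set $z_i=\Phi_i^{-1}(1)$, which is rational.

Suppose the game is solvable, and let $w$ be attainable at its initial state. By Lemma C.2, $w_i\ge z_i$ and $w$ is attainable at the relay. By Lemmas C.1 and C.3(a), the vector with coordinates $\Phi_i(w_i)\le1$ is attainable after the relay. The last two guards force both coordinates to be at least 1. So $(1,1)$ is attainable at the first instruction, and $M$ runs forever by Lemma C.4.

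If $M$ runs forever, the exact NE of Lemma C.4 extends backwards to the initial state by Lemmas C.2 and C.3(a). All data are rational and computable from $M$, and the four copies of $\Gamma$ contain eight uncertain pairs. ∎

## D Proof of Theorem 5.2

Normalize the rewards to $[0,1]$. Let $\mathcal G_n$ be the game in which every play with at least $n$ uncertain transitions pays zero, and all other plays keep their payoffs. Under any policy and adversary, the former plays have probability at most $(1-\kappa)^{n-1}$. Robust payoffs in $\mathcal G_n$ thus converge uniformly to the original ones.

It therefore suffices to show that, for each $\xi>0$ and each $n$, the game $\mathcal G_n$ has a policy $\pi^n$ that is an $n\xi$-NE from every state. This is trivial for $n=0$.

Given $\pi^n$, let $u^n_i(s)$ be its robust payoff from $s$. Form an auxiliary game with a known kernel, in which each uncertain pair $(s,a)$ leads to an absorbing state that pays player $i$

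$$\min_{P\in\mathcal P^a_s}\sum_{s'}P(s')\,u_i^n(s').$$

By Theorem 2.1, the auxiliary game has a $\xi$-NE $\tau$ from every state. Let $\pi^{n+1}$ follow $\tau$ through the first uncertain transition, and then start $\pi^n$ afresh.

The payoff does not depend on finitely many initial rewards, and the adversary chooses separately after each history. So the robust payoff of $\pi^{n+1}$ in $\mathcal G_{n+1}$ equals the auxiliary payoff of $\tau$.

Now let player $i$ deviate. If the first uncertain transition leads to $s'$, the robust value of the remaining deviation is at most $u^n_i(s')+n\xi$. The robust payoff of the whole deviation is therefore at most its auxiliary payoff plus $n\xi$. This is at most the auxiliary payoff of $\tau$ plus $(n+1)\xi$. ∎

## E Proofs of Remarks 3.2 and 3.3

**Remark 3.2.** The expected number of random transitions in $\Gamma_\delta$ is at most $3/(1-p_1)$. Suppose the rewards move by at most $\xi$, and the sets $\mathcal P_s^a$ move by at most $\xi$ in Hausdorff distance with unchanged supports. By coupling, all robust payoffs move by $O(\xi)$, uniformly over policies. Unsolvability is thus preserved for small $\xi$.

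The bound (1) also holds for every finite-horizon average. For each fixed policy, these averages therefore converge uniformly in $P$. So an $\epsilon$-NE of all sufficiently long robust games is an $\epsilon$-NE for the average reward. ∎

**Remark 3.3.** Duplicating actions would let the players send messages, so we fill up the action sets with *forbidden* actions instead. Let $K$ bound the absolute rewards. If a forbidden action is used at a non-absorbing state, play is absorbed. Each user receives $-K-1$, and a non-user receives $K$. In absorbing states, actions have no effect. An exact NE of the original game remains one.

Conversely, let $\pi$ be an $\epsilon$-NE of the enlarged game. Obtain $\pi'$ by replacing each forbidden draw with a fixed allowed action. Let $\omega_i(P)$ be the probability under $\pi$ and $P$ that $i$ uses a forbidden action. Under $P$, switching from $\pi_i$ to $\pi_i'$ gains at least $\omega_i(P)$. Hence $\inf_P\omega_i(P)\le\epsilon$.

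On non-absorbed histories with at most $n$ tosses, the likelihood ratio of two kernels is at most $(p_1/p_0)^n$. Play survives more than $n$ tosses with probability at most $p_1^n$. So for every $n$,

$$\sup_P\omega_i(P)\le(p_1/p_0)^n\epsilon+p_1^n .$$

The robust payoffs of $\pi$ and $\pi'$ thus differ by $o(1)$ as $\epsilon\to0$. Replacing $\pi_{-i}$ by $\pi'_{-i}$ can only lower the payoff of an allowed deviation, since it removes outcomes that pay $K$. Hence $\pi'$ is an $o(1)$-NE of the original game. Solvability of the enlarged game therefore implies solvability of the original one. ∎
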